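# A girth bound on the communication of linearly coupled proximal algorithms for directed nonsmooth multi-cluster games with delays

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper asks whether the inner-cluster graphs of a nonsmooth multi-cluster game can be directed when links may be delayed or fail. Its lower bounds concern generalized Nash equilibrium (GNE) seeking algorithms built from linear time-invariant dynamics and one proximal evaluation of each nonsmooth payoff. If such an algorithm is stable and exact for all constant delays, then a cluster with $n$ players, decisions in $\mathbb R^q$ and directed girth $\gamma$ must transmit at least $q(n-1)\gamma$ scalar signals. On a directed ring every link needs $q(n-1)$ signals, whereas $q$ suffice on a connected undirected graph. The ring bound also holds without delays if the state must stay bounded when a link fails. A delay-independent Lipschitz algorithm is then designed for games with a monotone Lipschitz pseudo-gradient and uncoupled nonsmooth payoffs. For clusters without an inequality constraint, it attains the bounds on rings and undirected graphs, and is within a factor $O(\log^2 n\log\log n)$ of them on every strongly connected digraph.**

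***Index Terms*—Distributed GNE seeking, Multi-cluster games, Proximal operator, Directed graphs, Communication delays, Lower bounds**

## I. Introduction

In a multi-cluster game, the players of each cluster agree on a decision, and the clusters compete through their leaders. Wei, Zeng, Fang, Ding and Ding [1] proposed a Lipschitz proximal algorithm for such games with nonsmooth payoffs and constraints. Their inter-cluster graph is directed, but every inner-cluster graph is undirected, and switching digraphs are left as future work. An inner link carries two vectors in $\mathbb R^q$ and two scalars, whatever the size of the cluster. This paper shows that algorithms of the same type cannot keep messages of that size on large directed rings if they must tolerate unknown delays or link failures.

### A. Literature review

*1) Multi-Cluster Games:* Nonsmooth multi-cluster games were solved by subgradient dynamics in [2]. The algorithm of [1] replaces subgradients by a double proximal scheme related to [3]. Time-varying digraphs with a bounded connectivity window are treated by mirror descent in [4].

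*2) Delays and Unreliable Links:* The scattering transformation [5] makes a two-way link passive under any constant delay. It was used in [6] to obtain exact distributed optimization with smooth costs on undirected graphs. Pang [7] treats nonsmooth optimization on unreliable digraphs with short messages. His update divides one transmitted quantity by another, so it lies outside the class studied here.

*3) Lower Bounds:* The bounds in [8], [9] count communication rounds. The closest results are those of Ryu [10] and Malitsky and Tam [11], who show that a linear splitting with one resolvent evaluation for each of $n$ monotone operators must store $n-1$ vectors. That is about one vector per player, and it involves no network. To my knowledge, no earlier bound relates the message size of a delay-independent algorithm to the directed cycles of its network.

### B. Contribution

The lower bounds apply to *linearly coupled* algorithms (Definition 1), a class that contains the algorithm of [1]. Any finite number of states and any graph-dependent gains are allowed.

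(i) Stability and exactness under all constant delays force a family of inequalities on the message sizes (Theorem 1). One of them bounds the total size from below by $q(n-1)$ times the directed girth.

(ii) Suppose the algorithm is exact and stays bounded when a given set of links fails. If the failure leaves $N$ strong components, those links must carry $q(N-1)$ signals (Theorem 2).

(iii) Under Assumption 1, a Lipschitz algorithm converges for all constant delays and all positive link weights, with every graph directed (Theorem 3). It uses routes chosen in advance from the topology. Theorem 4 shows that its message sizes are optimal on several graph families, and optimal up to a polylogarithmic factor in general. An inequality constraint replaces $q$ by $q+1$ in these upper bounds.

Section II gives preliminaries and Section III states the problem. Section IV proves the lower bounds. The algorithm is designed in Section V and analysed in Section VI. Section VII compares the bounds, and Section VIII concludes.

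## II. Mathematical Preliminaries

### A. Graph Theory

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a simple, strongly connected digraph on $n\ge2$ vertices. An arc $e=(h,i)$ carries $k_e\ge0$ scalar signals from $h$ to $i$, and $k_e$ is called its *width*. For $\mathcal F\subseteq\mathcal E$, let $k(\mathcal F)=\sum_{e\in\mathcal F}k_e$, and let $N(\mathcal F)$ be the number of strong components of $\mathcal G-\mathcal F$.

For nonnegative integer lengths $\ell_e$, not all zero, put $N_\ell=N(\{e:\ell_e>0\})$. Let $\gamma_\ell$ be the least positive length of a directed cycle. Unit lengths give $N_\ell=n$ and the *girth* $\gamma$.

A *routed tree* is a tree on $\mathcal V$ together with two directed paths in $\mathcal G$ for each tree edge $\{h,i\}$, one from $h$ to $i$ and one back. These paths form the *loop* of the edge. The graph *carries $d$ trees* if there are $d$ routed trees whose loops together traverse each arc $e$ at most $k_e$ times.

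*Lemma 1 ([12], [13]):* An undirected multigraph has $q$ edge-disjoint spanning trees if and only if every partition of its vertices into $N$ parts is crossed by at least $q(N-1)$ edges.

*Lemma 2 ([14, Theorem 2.8]):* There is $\beta_n=O(\log n\log\log n)$ with the following property. For positive rational lengths $\ell_e$ and $D>0$, there is a random arc set $\mathcal F$ with $\Pr(e\in\mathcal F)\le\beta_n\ell_e/D$ such that any two vertices in one strong component of $\mathcal G-\mathcal F$ are at distance at most $D$ in $\mathcal G$, in both directions.

### B. Proximal Operator

For a proper closed convex function $f$, the point $p=\operatorname{prox}_f[\theta]$ is characterized by $\theta-p\in\partial f(p)$. This map is nonexpansive. If $g$ is convex and 1-Lipschitz, then for $\omega,\omega'\ge0$,

$$\|\operatorname{prox}_{\omega g}[\theta]-\operatorname{prox}_{\omega' g}[\theta']\|\le\|\theta-\theta'\|+|\omega-\omega'|. \tag{1}$$

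Indeed, if $\theta=p+\omega u$ with $u\in\partial g(p)$, then $\|u\|\le1$ and $p=\operatorname{prox}_{\omega'g}[\theta+(\omega'-\omega)u]$.

## III. Problem Statement

There are $m\ge2$ clusters. Cluster $j$ has a set $\mathcal V_j$ of $n_j$ players, a digraph $\mathcal G_j$, and a leader $l(j)$ who knows a resource vector $r_j$. The leaders communicate over a digraph $\mathcal G_0$. Player $i\in\mathcal V_j$ has a decision $x_i\in\mathbb R^q$ and a payoff $f_i^1(x_i,x_{-j})+f_i^2(x_i)$, where $x_{-j}$ collects the decisions of the other clusters.

Each cluster minimizes the sum of its payoffs. The feasible set $\Omega$ is defined by

$$x_h=x_i\ \ (h,i\in\mathcal V_j),\qquad G_j(x):=\sum_{i\in\mathcal V_j}g_i(x_i)\le0,\qquad \sum_jx_{l(j)}=\sum_jr_j.$$

A cluster may have no inequality constraint. Let $F=\operatorname{col}(\nabla_{x_i}f_i^1)$. As in [1], player $i$ measures $F_i(x)$ directly, and the target is a variational GNE. Thus a GNE here is a point $x^*\in\Omega$ with multipliers $\omega_j^*\ge0$ and $v^*\in\mathbb R^q$ such that, for every $j$,

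$$0\in v^*+\sum_{i\in\mathcal V_j}\big[F_i(x^*)+\partial f_i^2(x_i^*)+\omega_j^*\partial g_i(x_i^*)\big],\qquad \omega_j^*G_j(x^*)=0. \tag{2}$$

*Assumption 1:*

(1) $F$ is monotone and Lipschitz.

(2) Each $f_i^2$ is proper, closed and convex. Each $g_i$ is convex and, after a common rescaling, 1-Lipschitz.

(3) The digraphs $\mathcal G_0,\dots,\mathcal G_m$ are strongly connected.

(4) A GNE satisfying (2) exists.

The lower bounds concern one cluster, say the first. Write $\mathcal G=\mathcal G_1$ and $n=n_1$.

A *test game* has $f_i^1=\frac12\|x_i\|^2$ for all players, zero resources, no inequality constraints, and $f_i^2=0$ outside cluster 1. Inside cluster 1, each $f_i^2$ is one of the following:

- $\frac{c_i}2\|x\|^2-b_i^Tx$, with $c_i\in\{0,1\}$ and $b_i\in\mathbb R^q$;
- $\|x\|_1$;
- for at most one player, the indicator of a closed unit ball with arbitrary center.

Test games satisfy the payoff and feasibility assumptions above and those of [1]. Eliminating the other clusters shows that the equilibrium decision of cluster 1 minimizes

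$$\frac\nu2\|x\|^2+\sum_{i\in\mathcal V_1}f_i^2(x),\qquad \nu=n+\Big(\sum_{j\ge2}\frac1{n_j}\Big)^{-1}. \tag{3}$$

*Definition 1:* An algorithm is *linearly coupled* if, on test games, it has the form

$$\begin{aligned}
\delta_e&=a_e\big[Y_ez_h(t-\tau_e)-W_ez_i(t)\big]\in\mathbb R^{k_e},\qquad e=(h,i),\\
\theta_i&=\Theta_iz_i+\sum_{e\text{ into }i}D_e\delta_e,\qquad p_i=\operatorname{prox}_{\alpha_if_i^2}[\theta_i],\\
\dot z_i&=A_iz_i+B_ip_i+\sum_{e\text{ into }i}C_e\delta_e,\qquad x_i=X_iz_i.
\end{aligned} \tag{4}$$

Here $\tau_e\ge0$ is a delay and $a_e\ge0$ is a link weight, with $a_e=0$ for a failed link. The states $z_i$ have any finite dimensions. The constant matrices and the steps $\alpha_i>0$ may depend on the graphs, but not on the delays, the failures or the functions $f_i^2$.

*Definition 2:* An algorithm *solves* a game if its equilibria are Lyapunov stable and its trajectory from the zero initial history is bounded, with decisions converging to a GNE.

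*Remark 1:* On test games, algorithm (9) of [1] has the form (4) with $k_e=2q$ on inner arcs. Taking $W_e=0$ gives plain message passing. Exactness is required only from the zero history, so the algorithm may rely on conserved quantities, as [1] does. Nothing is assumed about its form on other games.

## IV. Communication Lower Bounds

In this section working arcs have $a_e=1$, since nominal weights can be absorbed in $C_e$ and $D_e$. Arcs outside $\mathcal G$ work without delay. The other clusters then form a linear system attached to the leader of cluster 1, and their states are counted as part of that leader's state.

*Theorem 1:* Suppose a linearly coupled algorithm solves every test game for all constant delays on $\mathcal G$. Then, for all nonnegative integer lengths $\ell\not\equiv0$,

$$\sum_{e\in\mathcal E}k_e\ell_e\ \ge\ q\,(N_\ell-1)\,\gamma_\ell. \tag{5}$$

In particular, $k(\mathcal E)\ge q(n-1)\gamma$, and

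$$k(\mathcal F)\ge q\,(N(\mathcal F)-1)\qquad\text{for every }\mathcal F\subseteq\mathcal E. \tag{6}$$

The proof attaches a polynomial to the algorithm. Stability keeps its roots out of the open unit disc, exactness gives it a multiple root at 1, and the graph restricts which powers occur.

### A. Transfer Matrices

Fix $\ell$ and take $\tau_e=\ell_e\tau$. Let $\Delta(\zeta)$ be the matrix that maps $z$ to $(\zeta^{\ell_e}Y_ez_h-W_ez_i)_e$. Stack the matrices in (4) and put

$$K(\zeta)=\Theta+D\Delta(\zeta),\qquad M(\zeta)=A+C\Delta(\zeta)+BK(\zeta),\qquad \Lambda=\operatorname{diag}(\alpha_iI_q).$$

If $f_i^2=-b_i^Tx$, then $p_i=\theta_i+\alpha_ib_i$. The transfer matrix from $b$ to $p$ is $H(s,e^{-\tau s})$, where

$$H(s,\zeta)=\big[I+K(\zeta)(sI-M(\zeta))^{-1}B\big]\Lambda.$$

For $S\subseteq\mathcal V$, let $B_S$ and $K_S$ be the column and row blocks of the players in $S$. Define

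$$P_S(s,\zeta)=\det\big(sI-M(\zeta)+B_SK_S(\zeta)\big).$$

The identity $\det(I+UV)=\det(I+VU)$ gives

$$\det H_{SS}=\det\Lambda_{SS}\;P_S/P_\emptyset. \tag{7}$$

*Lemma 3:* If the algorithm solves all test games for a given $\tau\ge0$, then

$$H(s,e^{-\tau s})\to\nu^{-1}\mathbf 1\mathbf 1^T\otimes I_q\qquad\text{as }s\downarrow0.$$

*Proof:* Hats denote Laplace transforms. Consider the trajectory for $f_h^2=-b_h^Tx$, $h\in\mathcal V$. It is bounded and $s\hat p=Hb$. By (3), $s\hat x_i\to x^*:=\sum_hb_h/\nu$.

Let $Z(s)$ be the transfer matrix from $b$ to $x_i$ when $c_i=1$ and all other $c_h$ vanish. Its step responses converge, so (3) gives $Z(s)\to(\nu+1)^{-1}[I_q\ \cdots\ I_q]$. The first trajectory is also the response of this second system when $b_i$ is replaced by $b_i+p_i(t)$. Hence

$$s\hat x_i=Z(s)b+Z_i(s)\,s\hat p_i,$$

where $Z_i$ is the $i$th block. This block is invertible for small $s$. Therefore $s\hat p_i\to(\nu+1)x^*-\nu x^*=x^*$. ■

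### B. Two Polynomial Lemmas

Lemma 4 combines the two-variable approach to delays [15] with an argument from the local theory of stable polynomials [16]. Lemma 5 is the Fejér-kernel argument for power sums [17].

*Lemma 4:* Let $P(s,\zeta)$ be a polynomial, monic in $s$, with $P(s,e^{-\tau s})\ne0$ whenever $\tau>0$ and $\operatorname{Re}s>0$. Write $P=s^\kappa Q$ with $Q(0,\cdot)\not\equiv0$, and let $d\ge0$ be the multiplicity of 1 as a root of $Q(0,\cdot)$. Then:

(1) $Q(0,\zeta)\ne0$ for $|\zeta|<1$.

(2) There is a polynomial $\pi$ of degree exactly $d$ such that, for each $\tau>0$,

$$P(s,e^{-\tau s})=s^{\kappa+d}\big(\pi(\tau)+O(s)\big)\qquad\text{as }s\to0.$$

*Proof:* (1) Since $Q$ is monic in $s$, we have $Q(\mathrm i\vartheta,0)\ne0$ for all small real $\vartheta\ne0$. Fix such a $\vartheta$, and let $\tau\to\infty$ through values with $e^{-\mathrm i\vartheta\tau}=1$. The functions

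$$\sigma\mapsto Q(\mathrm i\vartheta+\sigma/\tau,\,e^{-\sigma})$$

have no zeros in $\operatorname{Re}\sigma>0$. They converge locally uniformly to $Q(\mathrm i\vartheta,e^{-\sigma})\not\equiv0$. Hurwitz's theorem gives

$$Q(\mathrm i\vartheta,\zeta)\ne0\qquad\text{for }|\zeta|<1\text{ and small real }\vartheta\ne0. \tag{8}$$

Letting $\vartheta\to0$ and applying Hurwitz's theorem again proves (1).

(2) Put $R(s,\beta)=Q(s,1-\beta)$. By Weierstrass preparation and Puiseux's theorem, for some integer $v\ge1$,

$$R(t^v,\beta)=U(t,\beta)\prod_{j=1}^d\big(\beta-\beta_j(t)\big)$$

near the origin. Here $U$ and the $\beta_j$ are analytic, $U(0,0)\ne0$, and $\beta_j(0)=0$.

Suppose some $\beta_j$ has leading term $ct^u$ with $0<u<v$. Consider the rays on which $t^v$ is imaginary. From one ray to the next, the argument of $ct^u$ advances by the fraction $u/v$ of a half-turn. On some ray, therefore, $ct^u$ has positive real part. There $|1-\beta_j(t)|<1$ for small $t\ne0$, which contradicts (8).

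Thus $\beta_j(t)=O(t^v)$ for all $j$, and $R=O((|s|+|\beta|)^d)$. So $R$ has no terms of total degree below $d$, and its homogeneous part $R_d$ contains $\beta^d$. Substituting $\beta=1-e^{-\tau s}=\tau s+O(s^2)$ proves (2) with $\pi(\tau)=R_d(1,\tau)$. ■

*Lemma 5:* Let a polynomial $Q(\zeta)$ have no roots in $|\zeta|<1$ and no terms of degrees $1,\dots,\gamma-1$. If 1 is a root of multiplicity $d$, then $\deg Q\ge\gamma d$.

*Proof:* Write $Q/Q(0)=\prod_{j=1}^{\deg Q}(1-\lambda_j\zeta)$ with $|\lambda_j|\le1$. Expanding the logarithm gives $\sum_j\lambda_j^u=0$ for $1\le u<\gamma$. The function

$$\Phi(\lambda)=1+2\operatorname{Re}\sum_{u=1}^{\gamma-1}(1-u/\gamma)\lambda^u$$

is harmonic and equals $\gamma^{-1}|1+\lambda+\dots+\lambda^{\gamma-1}|^2$ on the unit circle. It is therefore nonnegative on the closed disc. Hence $\deg Q=\sum_j\Phi(\lambda_j)\ge d\,\Phi(1)=\gamma d$. ■

### C. Proof of Theorem 1

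*Step 1 (stability).* Take $f_i^2=\|\cdot\|_1$ on $S$ and $f_i^2=0$ elsewhere. Near the zero equilibrium, $p_i=0$ on $S$ and $p_i=\theta_i$ elsewhere. There (4) is a linear delay system with characteristic function $P_S(s,e^{-\tau s})$. Lyapunov stability excludes roots with positive real part. So Lemma 4 applies to every $P_S$ and yields $\kappa_S,Q_S,d_S,\pi_S$.

*Step 2 (the graph).* The $i$th diagonal block of $M-B_SK_S$ is constant and depends on $S$ only through whether $i\in S$. The off-diagonal block $(i,h)$ vanishes unless $e=(h,i)$ is an arc. In that case it equals $\zeta^{\ell_e}C_eY_e$ if $i\in S$, and $\zeta^{\ell_e}(C_e+B_iD_e)Y_e$ otherwise. Three facts follow.

(a) The block of arc $e$ has rank at most $k_e$. So the determinant has degree at most $k_e$ in the scalar multiplying that block, and $\deg_\zeta P_S\le\sum_ek_e\ell_e$.

(b) Each cycle of a permutation contributing to the determinant projects to a closed walk in $\mathcal G$. Every exponent of $\zeta$ in $P_S$ is thus a sum of cycle lengths, and is either zero or at least $\gamma_\ell$.

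(c) At $\zeta=0$ the matrix is block triangular with respect to the strong components of the zero-length subgraph. From now on, let $S$ contain one player from each of these $N_\ell$ components. Then

$$\frac{P_S(s,0)}{P_\emptyset(s,0)}=\prod_{i\in S}\frac{P_{\{i\}}(s,0)}{P_\emptyset(s,0)}. \tag{9}$$

*Step 3 (one player).* By (7) and Lemma 3, $P_{\{i\}}/P_\emptyset\to(\alpha_i\nu)^{-q}$ along $\zeta=e^{-\tau s}$, for every $\tau>0$. Lemma 4(2), applied away from the roots of $\pi_{\{i\}}\pi_\emptyset$, gives

$$\kappa_{\{i\}}+d_{\{i\}}=\kappa_\emptyset+d_\emptyset,\qquad \pi_{\{i\}}=(\alpha_i\nu)^{-q}\pi_\emptyset.$$

Comparing degrees yields $d_{\{i\}}=d_\emptyset$, and hence $\kappa_{\{i\}}=\kappa_\emptyset$. By Lemma 4(1), each $\kappa$ is the order of the corresponding $P(s,0)$ at $s=0$. So (9) gives $\kappa_S=\kappa_\emptyset$.

*Step 4 (all players of $S$).* The matrix $H_{SS}(s,e^{-\tau s})$ has size $qN_\ell$ and is meromorphic in $s$. By Lemma 3 it is analytic at zero, where it has rank $q$. Its determinant is therefore $O(s^{q(N_\ell-1)})$. With (7), Lemma 4(2) and Step 3, this gives

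$$d_S\ge d_S-d_\emptyset\ge q(N_\ell-1).$$

By (b) and Lemma 4(1), Lemma 5 applies to $Q_S(0,\cdot)$ with $\gamma_\ell$ in place of $\gamma$. Together with (a), it proves (5). The two special cases are $\ell\equiv1$ and the indicator of $\mathcal F$. ■

### D. Link Failures

*Theorem 2:* Let all delays be zero, and let a linearly coupled algorithm solve every test game when all links work. Suppose that, in every test game, its trajectory from zero is also bounded when the arcs of $\mathcal F\subseteq\mathcal E$ have failed. Then $k(\mathcal F)\ge q(N(\mathcal F)-1)$.

*Proof:* Let $H(s)$ and $H^0(s)$ be the transfer matrices from $b$ to $p$ without and with the failure. The intact system is the failed system driven by the extra inputs $\delta_e$, $e\in\mathcal F$. Hence $H-H^0$ has rank at most $k(\mathcal F)$. Bounded step responses show that $H^0(0)$ exists, and the rank bound passes to $s=0$.

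In the failed system, give player $i$ the indicator of a unit ball $\mathcal B$, and give the others $f^2=0$. The trajectory is the linear response to the bounded input $b_i(t)=(p_i-\theta_i)/\alpha_i$. Thus $s\hat p_i=H^0_{ii}(s)\,s\hat b_i$. For $s>0$ the left side is an average of points of $\mathcal B$, and $s\hat b_i$ is bounded. Passing to a subsequence as $s\downarrow0$ shows that the range of $H^0_{ii}(0)$ meets $\mathcal B$. The center of $\mathcal B$ is arbitrary, so $H^0_{ii}(0)$ is invertible.

The matrix $H^0(0)$ is block triangular with respect to the strong components of $\mathcal G-\mathcal F$. Each diagonal block has rank at least $q$, so $\operatorname{rank}H^0(0)\ge qN(\mathcal F)$. Lemma 3 gives $\operatorname{rank}H(0)=q$, and the claim follows. ■

*Remark 2:* Theorem 2 bears on the switching problem raised in [1]. Let the graph alternate between $\mathcal G-\mathcal F$ and $\mathcal G$, spending time $T$ in each. If an exact linearly coupled algorithm violates the bound, then on some fixed test game its peak state tends to infinity with $T$. The rank count is close in spirit to [11], with the signals on $\mathcal F$ in the role of the stored vectors.

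*Remark 3:* For an isolated cluster whose costs $f_i$ are $K_1$-strongly convex and $L$-smooth, width $2q$ suffices under all delays. A root sends $x$ along an out-tree, collects $\frac1n\sum_i(x-\nabla f_i(x)/L)$ along an in-tree, and relaxes toward the result. Each map $x-\nabla f_i(x)/L$ is a contraction, so the classical maximum-norm argument [18] applies. The growth of the widths in Theorem 1 thus comes from the nonsmooth terms.

## V. GNE Seeking Algorithm Design

Player $i$ keeps $\xi_i=(x_i,\omega_i,v_i)$ and auxiliary states $y_i,\mu_i,\eta_i,\chi_i$. Only leaders have $v_i$. In a cluster without an inequality constraint, $\omega_i,\mu_i,\eta_i$ are omitted.

Each scalar coordinate $c$ of $\xi$ must reach agreement in a group. The group is a cluster for $x$ and $\omega$, and the set of leaders for $v$. Choose one routed tree for each coordinate in the graph of its group. Thus $\mathcal G_0$ must carry $q$ trees, and $\mathcal G_j$ must carry $q$ trees, or $q+1$ if it has an inequality constraint.

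For each traversal $\rho$ of an arc $e$ by a loop, the head of $e$ keeps a scalar register $w_\rho$. Write $a_\rho=a_e$ and $\tau_\rho=\tau_e$, and let $\rho^-$ be the preceding traversal on the loop. The registers obey

$$\dot w_\rho=a_\rho\big[\sigma_\rho(t-\tau_\rho)-w_\rho\big],\qquad
\sigma_\rho=\begin{cases}2\xi_{i,c}-w_{\rho^-},&\rho\text{ begins the path from endpoint }i,\\ w_{\rho^-},&\text{otherwise.}\end{cases} \tag{10}$$

Let $u_{i,c}$ be the sum of $w_{\rho^-}-\xi_{i,c}$ over the paths of coordinate $c$ that begin at $i$. Player $i$ of cluster $j$ runs

$$\begin{aligned}
p_i&=\operatorname{prox}_{f_i^2}[x_i+y_i],\qquad \bar\omega_i=\max\{0,\ \omega_i+\eta_i+g_i(x_i)\},\\
\bar x_i&=\operatorname{prox}_{\bar\omega_ig_i}[x_i+\mu_i],\\
\dot y_i&=x_i-p_i,\quad \dot\mu_i=x_i-\bar x_i,\quad \dot\eta_i=\omega_i-\bar\omega_i,\quad \dot\chi_i=\xi_i-\chi_i,\\
\dot x_i&=-F_i(x)-v_i-(y_i+\dot y_i)-(\mu_i+\dot\mu_i)-\dot\chi_i^x+u_i^x,\\
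\dot\omega_i&=g_i(\bar x_i)-g_i(x_i)-(\eta_i+\dot\eta_i)-\dot\chi_i^\omega+u_i^\omega,\\
\dot v_i&=x_i-r_j-\dot\chi_i^v+u_i^v.
\end{aligned} \tag{11}$$

By (1), the right side is globally Lipschitz. On test games, (10)–(11) has the form (4), with one signal per traversal.

For a compact form, define operators on $\xi$ by

$$\begin{aligned}
T_0(\xi)_i&=(F_i(x)+v_i,\ 0,\ r_j-x_i),\qquad T_1(\xi)_i=(\partial f_i^2(x_i),\ 0,\ 0),\\
T_2(\xi)_i&=(\omega_i\partial g_i(x_i),\ \mathcal N_{[0,\infty)}(\omega_i)-g_i(x_i),\ 0),
\end{aligned}$$

where $\mathcal N$ is the normal cone. All three are maximal monotone, $T_2$ being the saddle operator of $\omega^Tg(x)$ on $\omega\ge0$ [19, Ch. 12]. Then

$$\dot\xi=-T_0(\xi)-\varphi^1-\varphi^2-\dot\chi+u, \tag{12}$$

where

$$\begin{aligned}
\varphi^1&=(y+\dot y,\ 0,\ 0)\in T_1(p,\omega,v),\\
\varphi^2&=(\mu+\dot\mu,\ \eta+\dot\eta+g(x)-g(\bar x),\ 0)\in T_2(\bar x,\bar\omega,v).
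\end{aligned} \tag{13}$$

*Remark 4:* The components are known. Equation (10) is the scattering transformation [5], [6], routed around directed loops. The multiplier-weighted proximal step comes from [1], the $y$-dynamics from [20], the predicted multiplier from [21], and the damping state $\chi$ from [22]. A separate tree for each coordinate is used for consensus ADMM in [23].

## VI. Convergence Result

Let $\mathcal C$ be the subspace on which every coordinate agrees within its group. Summing over each group shows that $x\in\Omega$ satisfies (2) exactly when

$$\xi\in\mathcal C,\qquad (T_0+T_1+T_2)(\xi)\cap\mathcal C^\perp\ne\emptyset. \tag{14}$$

*Lemma 6:* If all $a_e>0$, then $\xi$ is part of an equilibrium of (10)–(11) if and only if (14) holds.

*Proof:* At an equilibrium, $p=\bar x=x$ and $\bar\omega=\omega$. So (12) and (13) give $u\in(T_0+T_1+T_2)(\xi)$. The registers along each path are equal. For a tree edge $\{h,i\}$, let $w$ and $w'$ be the values arriving at $i$ and $h$. Then $w+w'=2\xi_{i,c}=2\xi_{h,c}$. The endpoints therefore agree and receive opposite contributions to $u$, which proves (14).

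Conversely, let $u=T_0(\xi)+(y,0,0)+(\mu,\eta,0)\in\mathcal C^\perp$, with the last two terms in $T_1(\xi)$ and $T_2(\xi)$. Then $p=\bar x=x$ and $\bar\omega=\omega$. Put $\chi=\xi$. A zero-sum vector on a tree is a sum of opposite contributions $\pm\psi$ along its edges. Setting the registers on the two paths of each edge to $\xi_{i,c}\pm\psi$ produces $u$ and gives an equilibrium. ■

*Theorem 3:* Let Assumption 1 hold, and fix arbitrary constant delays and a continuous initial history.

(1) If all $a_e>0$, every equilibrium of (10)–(11) is Lyapunov stable, the state converges, and $x(t)$ tends to a GNE.

(2) Suppose also that $F$ is strongly monotone, and that some $x^0\in\Omega$ has $x_i^0\in\operatorname{ri}\operatorname{dom}f_i^2$ for all $i$ and satisfies all inequality constraints strictly. Then the state stays bounded when any fixed set of inner-cluster arcs has failed.

*Proof:* (1) An equilibrium exists by Lemma 6. Let tildes denote deviations from it, and put

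$$V=\frac12\|(\tilde\xi,\tilde y,\tilde\mu,\tilde\eta,\tilde\chi)\|^2+\frac14\sum_\rho\Big[\frac{\tilde w_\rho^2}{a_\rho}+\int_{t-\tau_\rho}^t\tilde\sigma_\rho(t')^2\,dt'\Big].$$

Monotonicity of $T_1$ and the identity $\tilde x=(p-x^*)+\dot y$ give

$$-\tilde\xi^T\tilde\varphi^1+\tilde y^T\dot y\le-\|\dot y\|^2.$$

The same calculation for $T_2$, with $|g_i(x_i)-g_i(\bar x_i)|\le\|\dot\mu_i\|$, gives

$$\begin{aligned}
-\tilde\xi^T\tilde\varphi^2+\tilde\mu^T\dot\mu+\tilde\eta^T\dot\eta
&\le-\|\dot\mu\|^2-\|\dot\eta\|^2-\dot\eta^T(g(x)-g(\bar x))\\
&\le-\tfrac12\|\dot\mu\|^2-\tfrac12\|\dot\eta\|^2.
\end{aligned}$$

The $T_0$ term is nonpositive, and the $\chi$ terms sum to $-\|\dot\chi\|^2$. The bracket of register $\rho$ has derivative $\tilde\sigma_\rho^2-\tilde w_\rho^2-(\dot w_\rho/a_\rho)^2$. By (10),

$$\sum_\rho(\tilde\sigma_\rho^2-\tilde w_\rho^2)=\sum_\rho(\tilde\sigma_\rho^2-\tilde w_{\rho^-}^2)=-4\tilde\xi^T\tilde u. \tag{15}$$

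This cancels the contribution of $u$ in (12). Hence

$$\dot V\le-\|\dot y\|^2-\tfrac12\|\dot\mu\|^2-\tfrac12\|\dot\eta\|^2-\|\dot\chi\|^2-\tfrac14\sum_\rho(\dot w_\rho/a_\rho)^2. \tag{16}$$

Stability and boundedness follow.

The derivative of the state is uniformly continuous for large $t$. By Barbalat's lemma, every derivative on the right of (16) tends to zero. The same lemma applied to $\dot\chi$ gives $\ddot\chi=\dot\xi-\dot\chi\to0$, so $\dot\xi\to0$. Along some sequence of times, the history therefore converges uniformly to an equilibrium. The functional $V$ centered at that equilibrium is nonincreasing and tends to zero along the sequence. So the whole state converges, and Lemma 6 identifies the limit.

(2) Registers on failed arcs are constant. Suppose there is an equilibrium with these constants. Omitting the failed registers from $V$ removes only nonnegative terms $\tilde\sigma_\rho^2$ from the left side of (15), so $\dot V\le0$ still holds. It remains to find such an equilibrium.

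At rest, an intact loop enforces agreement of its endpoints and supplies arbitrary opposite contributions to $u$. A broken loop with suitably ordered endpoints $i,h$ contributes to $-u$ either

$$(\xi_{i,c}-w,\ \xi_{h,c}-w')\qquad\text{or}\qquad(\xi_{i,c}-w,\ \xi_{h,c}-2\xi_{i,c}+w),$$

according to whether both paths or one path has failed. Here $w$ and $w'$ are constants. Both maps are affine and monotone. For fixed $\xi^0\in\mathcal C$, the inner product of either with $\xi-\xi^0$ is at least $\frac14(\xi_{i,c}-\xi_{h,c})^2$ minus a constant.

Let $J$ be the sum of these maps. Let $\mathcal L$ be the affine set of pairs $(x,\omega)$ satisfying the resource equation and the agreements of the intact loops. As in Lemma 6, an equilibrium is obtained from any zero of

$$T=(F,0)+T_1+T_2+J+\mathcal N_{\mathcal L},$$

with $v$ read off from the normal vector. The point $(x^0,\mathbf 1)$ lies in the relative interior of every domain, so $T$ is maximal monotone [19, Ch. 12].

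For $\varphi\in T(x,\omega)$, convexity and strong monotonicity give constants $c_1,c_2>0$ with

$$\langle\varphi,(x-x^0,\omega)\rangle\ge c_1\|x-x^0\|^2-\omega^Tg(x^0)+\frac14\sum_{\{h,i\}}(\omega_i-\omega_h)^2-c_2.$$

The sum runs over the edges of the $\omega$-trees. Since $\omega\ge0$ and $G_j(x^0)<0$, the right side tends to infinity with $\|(x,\omega)\|$. The zeros of $T+\epsilon(x-x^0,\omega)$ exist by maximality, and this estimate keeps them bounded as $\epsilon\downarrow0$. Any cluster point is a zero of $T$. ■

## VII. Tightness and Examples

Suppose cluster 1 has no inequality constraint and the other graphs carry their trees. Theorem 3 applies as soon as $\mathcal G$ carries $q$ trees. The next theorem compares this condition with the lower bounds.

*Theorem 4:*

(1) Suppose every arc has a reverse arc of equal width, or every arc lies on exactly one directed cycle. Then (6) implies that $\mathcal G$ carries $q$ trees.

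(2) Suppose the shortest directed cycles form a connected spanning subgraph. Then $\mathcal G$ carries $q$ trees for some widths of total $q(n-1)\gamma$.

(3) On every strongly connected digraph, (6) implies that $\mathcal G$ carries $q$ trees after all widths are multiplied by $O(\log^2n\log\log n)$.

*Proof:* (1) In the first case, order the parts of a partition and let $\mathcal F$ be the backward arcs. Then (6) gives the condition of Lemma 1. Route each tree edge along its two arcs.

In the second case, let $e$ lie on a cycle with $\lambda$ arcs. After $e$ is deleted, the other arcs of that cycle lie on no cycle, so its vertices fall into distinct strong components. Thus $k_e\ge q(\lambda-1)$. Take a spanning tree of the underlying graph and route each edge around its cycle. The tree has at most $\lambda-1$ edges from that cycle, so $q$ copies fit.

(2) Take a spanning tree of that subgraph, route each edge around a shortest cycle, and use $q$ copies.

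(3) Delete the arcs of width zero. We add tree edges one at a time, using exponential lengths as in online routing [24]. Let $L_e$ count the traversals of $e$ so far, and put

$$\ell_e=(1+1/k_e)^{L_e}/k_e,\qquad \Psi=\sum_ek_e\ell_e.$$

Suppose the current forest has $N\ge2$ components. Lemma 2 with $D=2\beta_n\Psi/(q(N-1))$ has an outcome with $k(\mathcal F)\le q(N-1)/2$. By (6), $N(\mathcal F)<N$. So two vertices in different components of the forest share a strong component of $\mathcal G-\mathcal F$. Join them by shortest paths in both directions.

This loop has length at most $2D$ and uses each arc at most twice. It therefore raises $\Psi$ by at most $3D$, which is a factor of at most $1+6\beta_n/(q(N-1))$. After $q$ trees,

$$2^{L_e/k_e}\le\Psi\le n^2\exp\big(6\beta_n(1+\ln n)\big).$$

Hence $L_e=O(\beta_n\log n)\,k_e$. ■

In case (1), condition (6) is therefore necessary and sufficient for a delay-independent linearly coupled algorithm. In case (2), the least total width is exactly $q(n-1)\gamma$. Three examples follow.

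| Inner-cluster graph | Girth | Least total width |
|---|---|---|
| Connected undirected graph | $2$ | $2q(n-1)$ |
| Directed $\sqrt n\times\sqrt n$ torus | $\sqrt n$ | $q(n-1)\sqrt n$ |
| Directed ring | $n$ | $qn(n-1)$ |

On a directed ring, the least width of each arc is $q(n-1)$, both for delays and for failures. The simulation of [1] has $q=2$, six signals per inner arc, and a cluster of five players. If that cluster were a directed ring, every arc would need eight signals, whatever the gains. Algorithm (10)–(11) uses eight, or ten with the inequality constraint.

## VIII. Conclusion

For linearly coupled proximal algorithms, exactness under all delays costs at least $q(n-1)\gamma$ signals in a cluster of girth $\gamma$. Routing scattering variables around directed loops attains this cost when the shortest cycles connect the cluster and there is no inequality constraint. The exact widths on general digraphs remain open within the polylogarithmic factor of Theorem 4. The lower bounds do not cover nonlinear coupling or repeated proximal evaluations of one payoff, and convergence of (10)–(11) under persistent switching is not claimed.

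## References

[1] Y. Wei, X. Zeng, H. Fang, Y. Ding, and S. Ding, "Generalized Nash equilibrium seeking for directed nonsmooth multi-cluster games via a distributed Lipschitz algorithm."

[2] X. Zeng, J. Chen, S. Liang, and Y. Hong, "Generalized Nash equilibrium seeking strategy for distributed nonsmooth multi-cluster game," *Automatica*, vol. 103, 2019.

[3] Y. Wei, H. Fang, X. Zeng, J. Chen, and P. Pardalos, "A smooth double proximal primal-dual algorithm for a class of distributed nonsmooth optimization problems," *IEEE Trans. Autom. Control*, vol. 65, no. 4, 2020.

[4] R. Zhu, F. Wang, Z. Liu, and Z. Chen, "Gradient-extrapolation-based distributed mirror descent algorithm for multi-cluster aggregative games," arXiv:2608.24183, 2026.

[5] R. J. Anderson and M. W. Spong, "Bilateral control of teleoperators with time delay," *IEEE Trans. Autom. Control*, vol. 34, no. 5, 1989.

[6] T. Hatanaka, N. Chopra, T. Ishizaki, and N. Li, "Passivity-based distributed optimization with communication delays using PI consensus algorithm," *IEEE Trans. Autom. Control*, vol. 63, no. 12, 2018.

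[7] C. H. J. Pang, "A dual ascent algorithm for asynchronous distributed optimization with unreliable directed communications," arXiv:1809.09516, 2018.

[8] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for non-smooth distributed optimization in networks," arXiv:1806.00291, 2018.

[9] L. Liang, X. Huang, R. Xin, and K. Yuan, "Understanding the influence of digraphs on decentralized optimization: Effective metrics, lower bound, and optimal algorithm," arXiv:2312.04928, 2023.

[10] E. K. Ryu, "Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting," *Math. Program.*, vol. 182, 2020.

[11] Y. Malitsky and M. K. Tam, "Resolvent splitting for sums of monotone operators with minimal lifting," *Math. Program.*, vol. 201, 2023.

[12] W. T. Tutte, "On the problem of decomposing a graph into $n$ connected factors," *J. London Math. Soc.*, vol. 36, 1961.

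[13] C. St. J. A. Nash-Williams, "Edge-disjoint spanning trees of finite graphs," *J. London Math. Soc.*, vol. 36, 1961.

[14] K. Bringmann, N. Fischer, B. Haeupler, and R. Latypov, "Near-optimal directed low-diameter decompositions," arXiv:2502.05687, 2025.

[15] E. W. Kamen, "On the relationship between zero criteria for two-variable polynomials and asymptotic stability of delay differential equations," *IEEE Trans. Autom. Control*, vol. 25, no. 5, 1980.

[16] K. Bickel, G. Knese, J. E. Pascoe, and A. Sola, "Local theory of stable polynomials and bounded rational functions of several variables," arXiv preprint, 2021.

[17] H. L. Montgomery, *Ten Lectures on the Interface Between Analytic Number Theory and Harmonic Analysis*. AMS, 1994.

[18] D. P. Bertsekas and J. N. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods*. Prentice-Hall, 1989.

[19] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*. Springer, 1998.

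[20] N. K. Dhingra, S. Z. Khong, and M. R. Jovanović, "The proximal augmented Lagrangian method for nonsmooth composite optimization," *IEEE Trans. Autom. Control*, vol. 64, no. 7, 2019.

[21] G. Chen and M. Teboulle, "A proximal-based decomposition method for convex minimization problems," *Math. Program.*, vol. 64, 1994.

[22] D. Gadjov and L. Pavel, "On the exact convergence to Nash equilibrium in hypomonotone regimes under full and partial-decision information," *IEEE Trans. Autom. Control*, vol. 68, no. 8, 2023.

[23] "Coefficient-specific communication trees for consensus ADMM in decentralized imaging," arXiv:2612.24824, 2026.

[24] J. Aspnes, Y. Azar, A. Fiat, S. Plotkin, and O. Waarts, "On-line routing of virtual circuits with applications to load balancing and machine scheduling," *J. ACM*, vol. 44, no. 3, 1997.
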